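# The Succinctness of Automata for Narrow Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Markov decision processes (IMDPs) are verified against $\omega$-regular specifications through a product with an automaton. Good-for-MDP automata suffice when the transition probabilities are known. Arbitrary intervals call for good-for-games (GFG) automata, which can be exponentially larger. We ask how this exponential advantage is lost as the intervals widen. Call an automaton *$\varepsilon$-good* if its product gives the correct value on every IMDP in which the feasible distributions of each state–action pair lie within total variation distance $\varepsilon$ of one another. The intervals may contain zero.

We show that, over a fixed set of atomic propositions and for $0<\varepsilon<1$, turning an $\varepsilon$-good parity automaton with $n$ states into a GFG automaton takes $n^{\Theta(1/\varepsilon)}$ states in the worst case, once $n$ is large relative to $1/\varepsilon$. Any fixed amount of uncertainty thus reduces the exponential advantage to a polynomial one, whose degree is inversely proportional to the uncertainty. The upper bound treats the intervals as a noisy channel, over which nature reports the state of the automaton to the model. We also show that no polynomial bound holds when the number of propositions may grow.

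## I. Introduction

Stochastic models obtained from data or by abstraction rarely come with exact transition probabilities. IMDPs record a range for each probability and leave the choice within these ranges to an adversary, called nature. To verify a temporal specification, one translates it into an automaton and solves the product of the automaton with the model. The product is a parity IMDP, for which exact algorithms are available [1], [4]. Its size depends on how much nondeterminism the automaton may keep.

**Stable and unstable IMDPs.** Bahmani, Paul, Schewe, Soudjani, and Trivedi [1] distinguish two cases. If nature cannot switch any transition off, the IMDP is *stable*, and good-for-MDP (GFM) automata [2] suffice. An automaton that works for all IMDPs, stable or not, must be good-for-games (GFG) [3], because IMDPs can encode games.

Such an encoding hands nature all the probability mass of a step, through intervals like $[0,1]$. An accurate model may well be unstable, yet leave only a small part of the mass to nature.

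**How much does a little uncertainty cost?** We measure uncertainty by the *diameter* of an IMDP, the largest total variation distance between two distributions that are feasible for the same state and action. An automaton is $\varepsilon$-good if it is correct on all IMDPs of diameter at most $\varepsilon$. This gives GFM automata at $\varepsilon=0$ and GFG automata at $\varepsilon=1$. We ask how succinct automata can be in between.

Earlier results point to an exponential answer. GFM Büchi automata are exponentially more succinct than GFG Büchi automata [5]. The same holds for two intermediate classes, the semantically deterministic [6] and the stochastically resolvable [7] Büchi automata. We find that $\varepsilon$-good automata behave differently.

**Contributions.** Let $0<\varepsilon<1$ and $k=\lceil 1/\varepsilon\rceil$.

1. Every $\varepsilon$-good parity automaton with $n\ge 2$ states over $d$ atomic propositions has an equivalent GFG automaton with $n^{O(d/\varepsilon)}$ states. For Büchi automata, the result can be made a deterministic Büchi automaton (Theorem IV.4).
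2. Already for Büchi automata over one proposition, $n^{k-o(1)}$ states can be necessary, for fixed $\varepsilon$ and $n\to\infty$. For fixed $d$, the worst case is $n^{\Theta(1/\varepsilon)}$, uniformly for large $n$ and $\varepsilon\ge n^{-1/4}$ (Corollary V.4).
3. With $O(\log^2 n)$ propositions, $n^{\Omega(\log n/\log\log n)}$ states can be necessary for every fixed $\varepsilon<1$ (Theorem V.5). Over unrestricted alphabets, different values of $\varepsilon$ also define different classes of automata (Proposition III.1).

The closest earlier construction is the $k$-subset construction of Kuperberg and Majumdar [8]. We combine it with delayed choices, as in [9], and with resets in the style of breakpoints [10]. Turning a spoiling strategy into a model follows the idea used for tree models in [11]. Our signalling scheme adapts zero-error communication with feedback and list decoding, due to Shannon [12] and Elias [13]. The new step is to show that correctness on narrow IMDPs forces both a small list size and a logarithmic delay. The lower bounds use the index function and fingerprinting from communication complexity [14].

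Two proofs are deferred to the appendix.

## II. Preliminaries

We write $[m]=\{0,\dots,m-1\}$, and $\log$ is the binary logarithm. The total variation distance between two distributions is
$$\mathrm{tv}(p,p')=\sum_x\max\{p(x)-p'(x),0\}.$$
The alphabet is $\Sigma=2^{AP}$, where $d=|AP|\ge 1$.

**Definition 1 (IMDP).** An IMDP $\mathcal M=(X,x_0,A,\overline P,\underline P,AP,L)$ has finite sets $X$ of states and $A$ of actions, an initial state $x_0$, a labeling $L:X\to\Sigma$, and bounds $\underline P,\overline P:X\times A\times X\to[0,1]$. The set $\Delta(x,a)$ of *feasible* distributions consists of the distributions $p$ on $X$ with $\underline P(x,a,x')\le p(x')\le\overline P(x,a,x')$ for all $x'$. It is convex. An action is *enabled* at $x$ if this set is nonempty, and every state has an enabled action.

**The policy and the nature.** A policy maps each finite path to a distribution over enabled actions. It is *pure* if it does not randomize. A nature maps a finite path ending in $x$ and an enabled action $a$ to a member of $\Delta(x,a)$. Together they induce a probability measure on infinite paths. The *trace* of a path is its sequence of labels.

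**Parity and Büchi automata.** An automaton $\mathcal N=(\Sigma,Q,q_0,\delta,\alpha)$ has nonempty successor sets $\delta(q,\sigma)\subseteq Q$ and colors $\alpha:Q\to\{1,2,\dots\}$. A run is accepting if its *dominating* color, the largest one seen infinitely often, is even. The language $\mathcal L(\mathcal N)$ consists of the words with an accepting run. Büchi automata use only the colors $1$ and $2$.

In the *letter game* on $\mathcal N$, Adam repeatedly names a letter, and Eve extends a run by a transition on that letter. Eve wins if her run is accepting or Adam's word is outside $\mathcal L(\mathcal N)$. The automaton is GFG if Eve has a winning strategy. By the Büchi–Landweber theorem [15], in a finite game with an $\omega$-regular winning condition, one of the players has a finite-memory winning strategy. So Adam has one whenever $\mathcal N$ is not GFG.

**Products.** We use the product of [1]. In state $(x,q)$ of $\mathcal M\times\mathcal N$, the controller picks an action $a$ and a state $q'\in\delta(q,L(x))$. Nature sees both and picks $p\in\Delta(x,a)$. The next state is $(x',q')$ with probability $p(x')$. Starting from the initial states, define
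$$\mathrm{Sem}(\mathcal M,\mathcal N)=\sup_\pi\inf_\theta\ \Pr\nolimits_{\mathcal M}^{\pi,\theta}[\text{the trace is in }\mathcal L(\mathcal N)],$$
$$\mathrm{Syn}(\mathcal M,\mathcal N)=\sup_\pi\inf_\theta\ \Pr\nolimits_{\mathcal M\times\mathcal N}^{\pi,\theta}[\text{the run is accepting}].$$

Parity IMDPs have pure positional optimal policies [1], [4, Prop. 8]. Applying this to the product with a deterministic automaton for $\mathcal L(\mathcal N)$ shows that a pure policy attains $\mathrm{Sem}$. It also gives $\mathrm{Syn}\le\mathrm{Sem}$, because a pure policy of the product induces a policy of $\mathcal M$, and only words in the language have accepting runs.

## III. What's Good for Narrow IMDPs?

**Definition 2.** The *diameter* of $\mathcal M$ is the maximum of $\mathrm{tv}(p,p')$ over all $x,a$ and $p,p'\in\Delta(x,a)$. An automaton $\mathcal N$ is *$\varepsilon$-good* if $\mathrm{Syn}(\mathcal M,\mathcal N)=\mathrm{Sem}(\mathcal M,\mathcal N)$ for all IMDPs $\mathcal M$ of diameter at most $\varepsilon$.

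Bounding the width of the individual intervals would not restrict nature, since an interval $[0,1]$ can be spread over many copies of one successor.

**Example 1.** Suppose that $t>k$ successors have the interval $[0,1/k]$ and all others have $[0,0]$. Any two feasible distributions satisfy
$$\mathrm{tv}(p,p')\le\sum_{x'}\bigl(1/k-p'(x')\bigr)=t/k-1,$$
where the sum ranges over the $t$ successors. The uniform distribution on any $k$ of them is feasible. For $t=k+1$, the diameter is at most $1/k$, and nature can veto one successor of its choice.

Every change of $\varepsilon$ changes the class of good automata.

**Proposition III.1.** *For every rational $r\in(0,1]$, there is a Büchi automaton, over an alphabet depending on $r$, that is $\varepsilon$-good if and only if $\varepsilon<r$.*

We prove goodness using the *uniform resolver*, which picks the next automaton state uniformly from $\delta(q,\sigma)$.

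**Lemma III.2.** *Suppose that, for every pure policy of $\mathcal M$ combined with the uniform resolver, and for every nature of $\mathcal M\times\mathcal N$, almost surely the run is accepting or the trace is outside $\mathcal L(\mathcal N)$. Then $\mathrm{Syn}(\mathcal M,\mathcal N)=\mathrm{Sem}(\mathcal M,\mathcal N)$.*

*Proof.* Combine the uniform resolver with a pure policy $\pi$ that attains $\mathrm{Sem}$, and fix a nature of the product. Conditioned on a finite path $\xi$ of $\mathcal M$ ending in $x$, the law of the next state is an average of members of $\Delta(x,\pi(\xi))$, and hence feasible. The path of $\mathcal M$ therefore has the same law as under $\pi$ and some nature of $\mathcal M$. So its trace is in $\mathcal L(\mathcal N)$ with probability at least $\mathrm{Sem}$, and the run is accepting with at least that probability. ∎

## IV. From Narrow Intervals to Good-for-Games Automata

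Nature sees the state of the automaton, but the transition structure of the IMDP does not. With narrow intervals, nature is too weak to dictate the letters itself. We instead let it use its vetoes to tell the IMDP where the automaton has been. After logarithmically many steps, the IMDP knows a short list of candidates and can choose its letters against all of them. A good automaton must survive this, so a bounded list, chosen with a logarithmic delay, must suffice to resolve its nondeterminism.

### A. The list automaton

Fix an automaton $\mathcal N$ with $n$ states and an integer $k\ge1$. Put
$$C=\alpha(Q)\cup\{1\},\qquad \mu=n|C|,\qquad \ell=\lceil (k+1)\ln\mu\rceil+k .$$
A *mark* is a pair in $Q\times C$. A *list* is a nonempty set of at most $k$ marks, and a list of size one is a *checkpoint*. A *block* is a word of length $\ell$.

The color in a mark records the largest color since the previous checkpoint. Formally, let $\Lambda$ be a list and $B$ a block. A mark $(r_0,\gamma)\in\Lambda$ and a run $r_0r_1\dots r_\ell$ of $\mathcal N$ on $B$ *produce* the mark
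$$\bigl(r_\ell,\ \max\{\gamma',\alpha(r_1),\dots,\alpha(r_\ell)\}\bigr),$$
where $\gamma'=1$ if $\Lambda$ is a checkpoint, and $\gamma'=\gamma$ otherwise. Let $\mathrm{Next}(\Lambda,B)$ be the nonempty set of all marks produced in this way.

**Definition 3 (List automaton).** The automaton $\mathcal H_k(\mathcal N)$ is given as follows.

- **States:** pairs $(\Lambda,\beta)$ of a list and a word of length less than $2\ell$. Initially, $\Lambda=\{(q_0,1)\}$ and $\beta$ is empty.
- **Buffering:** if $|\beta\sigma|<2\ell$, the only $\sigma$-successor of $(\Lambda,\beta)$ is $(\Lambda,\beta\sigma)$.
- **Choosing:** if $\beta\sigma=BB'$ for blocks $B,B'$, the $\sigma$-successors are the pairs $(\Lambda',B')$ in which $\Lambda'\subseteq\mathrm{Next}(\Lambda,B)$ is a list.
- **Colors:** a checkpoint $\{(q,\gamma)\}$ has color $\gamma$, and all other lists have color $1$. A state has the color of its list.

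Runs on a word $B_0B_1\dots$ correspond to sequences of lists with $\Lambda_0=\{(q_0,1)\}$ and $\Lambda_{t+1}\subseteq\mathrm{Next}(\Lambda_t,B_t)$. The list $\Lambda_{t+1}$ is chosen only after $B_{t+1}$ has been read.

**Lemma IV.1.** *The automaton $\mathcal H_k(\mathcal N)$ recognizes $\mathcal L(\mathcal N)$ and has at most $(3\mu)^{k+1.4\,d(k+1)}$ states.*

*Proof.* A run of $\mathcal N$ yields a sequence of checkpoints in which the color of $\Lambda_{t+1}$ is the largest color visited on $B_t$. The two runs have the same dominating color.

Conversely, an accepting run of $\mathcal H_k(\mathcal N)$ has infinitely many checkpoints. Let $\Lambda_t=\{(q,\gamma)\}$ and $\Lambda_{t'}=\{(q',\gamma')\}$ be consecutive ones. Tracing back how $(q',\gamma')$ was produced gives a run of $\mathcal N$ from $q$ to $q'$ on $B_t\dots B_{t'-1}$ whose largest color, ignoring its first state, is $\gamma'$. These segments concatenate to an accepting run.

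There are at most $\mu^k$ lists and at most $2^{2d\ell}$ buffers. The size bound follows from $\ell\le(k+1)\ln(3\mu)$ and $2\ln2<1.4$. ∎

### B. Signalling by vetoes

For every nonempty set $S$ of marks, fix a partition into $k+1$ possibly empty parts $S_0,\dots,S_k$ whose sizes differ by at most one. For $e\in[k+1]$, define
$$S\ominus e=\begin{cases}S\setminus S_e&\text{if }|S|\ge2,\\ S&\text{if }|S|=1.\end{cases}$$
If $|S|\ge2$, at least two parts are nonempty. Hence $S\ominus e$ is never empty. To *protect* a mark $z\in S$ means to draw $e$ uniformly from the $k$ indices with $z\notin S_e$.

**Lemma IV.2.** *Start with a nonempty set $S$ of marks and apply $\ominus$ successively $\ell$ times.*

1. *For every choice of indices, the result is a list contained in $S$.*
2. *If $z\in S$ is protected at each step, the result contains $z$, and it equals $\{z\}$ with probability at least $k^{-k}$.*

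*Proof.* One step removes at least $\lfloor |S|/(k+1)\rfloor\ge(|S|-k)/(k+1)$ marks. Therefore
$$|S\ominus e|-k\le\frac{k}{k+1}\,(|S|-k).$$
Initially $|S|-k<\mu$, and $(k/(k+1))^{\ell-k}\le1/\mu$. So at most $k$ marks remain after $\ell-k$ steps, which proves (1).

A protected mark is never removed. As long as another mark remains, some nonempty part avoids $z$, and its index is drawn with probability $1/k$. The last $k$ steps thus leave only $z$ with probability at least $k^{-k}$. ∎

**Theorem IV.3.** *For every parity automaton $\mathcal N$ and every $k\ge1$, at least one of the following holds.*

1. *$\mathcal H_k(\mathcal N)$ is GFG.*
2. *There is an IMDP $\mathcal M$ with a single action and diameter at most $1/k$ such that all its traces are in $\mathcal L(\mathcal N)$, but $\mathrm{Syn}(\mathcal M,\mathcal N)=0$.*

*Proof.* Suppose that $\mathcal H=\mathcal H_k(\mathcal N)$ is not GFG, and fix a finite-memory winning strategy for Adam in its letter game. We represent it by a finite set of configurations with an initial element $y_0$. A configuration $y$ determines the current state $h(y)$ of $\mathcal H$ and Adam's next letter $\sigma(y)$. If Eve answers with the state $h'$, the next configuration is $y\cdot h'$. Every infinite play spells a word in $\mathcal L(\mathcal H)=\mathcal L(\mathcal N)$ and a rejecting run of $\mathcal H$.

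*The model.* The states of $\mathcal M$ are the triples $(y,S,e)$ reachable from $(y_0,\emptyset,0)$ by the rules below, where $S$ is a set of marks and $e\in[k+1]$. The label of $(y,S,e)$ is $\sigma(y)$.

Write $h(y)=(\Lambda,\beta)$ and $\beta'=\beta\sigma(y)$. For each $e'\in[k+1]$, there is one successor $(y\cdot h',S',e')$, with interval $[0,1/k]$:

| Case | $h'$ | $S'$ |
|---|---|---|
| $\lvert\beta'\rvert<\ell$ | $(\Lambda,\beta')$ | $\emptyset$ |
| $\lvert\beta'\rvert=\ell$ | $(\Lambda,\beta')$ | $\mathrm{Next}(\Lambda,\beta')$ |
| $\ell<\lvert\beta'\rvert<2\ell$ | $(\Lambda,\beta')$ | $S\ominus e'$ |
| $\beta'=BB'$ for blocks $B,B'$ | $(S\ominus e',B')$ | $\mathrm{Next}(S\ominus e',B')$ |

The third component only keeps the $k+1$ successors distinct. In the last case, $S\ominus e'$ has arisen from $\mathrm{Next}(\Lambda,B)$ by exactly $\ell$ applications of $\ominus$. By Lemma IV.2(1), $h'$ is a legal answer for Eve.

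Every path of $\mathcal M$ is therefore a play against Adam's strategy. Its trace $B_0B_1\dots$ is in $\mathcal L(\mathcal N)$, and its lists $\Lambda_0,\Lambda_1,\dots$ form a rejecting run of $\mathcal H$. By Example 1, the diameter is at most $1/k$.

*The nature.* Fix any policy of $\mathcal M\times\mathcal N$, and let $q_0q_1\dots$ be the run it builds. Nature maintains marks $z_t\in\Lambda_t$ with first component $q_{t\ell}$, starting from $z_0=(q_0,1)$.

After $(t+1)\ell$ steps, the model holds the set $S=\mathrm{Next}(\Lambda_t,B_t)$, and nature has seen the segment $q_{t\ell}\dots q_{(t+1)\ell}$. Let $z_{t+1}\in S$ be the mark produced by $z_t$ and this segment. During the next $\ell$ steps, nature protects $z_{t+1}$, which is feasible by Example 1. By Lemma IV.2(2), we have $z_{t+1}\in\Lambda_{t+1}$, and $\Lambda_{t+1}$ is a checkpoint with probability at least $k^{-k}$, whatever the history before these steps.

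Almost surely, there are thus infinitely many checkpoints. If $\Lambda_t$ and $\Lambda_{t'}$ are consecutive ones, then $\Lambda_{t'}=\{z_{t'}\}$, and its color is
$$\max\{\alpha(q_\tau):t\ell<\tau\le t'\ell\}.$$
All other lists have color $1$. The runs of $\mathcal N$ and $\mathcal H$ therefore have the same dominating color, which is odd. Hence $\mathrm{Syn}(\mathcal M,\mathcal N)=0$. ∎

**Theorem IV.4.** *Let $0<\varepsilon\le1$ and $k=\lceil1/\varepsilon\rceil$. Let $\mathcal N$ be an $\varepsilon$-good parity automaton with $n\ge2$ states over $d$ propositions. Then $\mathcal H_k(\mathcal N)$ is an equivalent GFG automaton with at most*
$$(3n|C|)^{k+1.4\,d(k+1)}=n^{O(d/\varepsilon)}$$
*states. If $\mathcal N$ is a Büchi automaton, an equivalent deterministic Büchi automaton can be constructed in time $n^{O(d/\varepsilon)}$.*

*Proof.* The second alternative of Theorem IV.3 gives an IMDP of diameter at most $\varepsilon$ with $\mathrm{Sem}=1$ and $\mathrm{Syn}=0$. So the first alternative holds. The language and size are given by Lemma IV.1, with $|C|\le n+1$ and $k\le2/\varepsilon$.

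If $\mathcal N$ is a Büchi automaton, so is $\mathcal H_k(\mathcal N)$, and it can be built in time $n^{O(d/\varepsilon)}$. A GFG Büchi automaton with $N$ states has an equivalent deterministic Büchi automaton with $O(N^2)$ states [16], which can be computed in polynomial time [9, Thm. C]. ∎

The proof uses much less than exact values. The same bounds hold whenever $\mathcal N$ yields a *positive* value on each IMDP of diameter at most $\varepsilon$ all of whose traces satisfy the specification.

## V. Lower Bounds

Narrow intervals allow an automaton to guess among $\lceil1/\varepsilon\rceil$ alternatives, provided the answer arrives within a bounded time. We design a language in which one such guess replaces storing that many numbers.

### A. Records and faults

Let $k\ge2$, $b\ge1$, and $m=2^b$. A *record* is a triple $R=(u,i,v)$ with $u,v\in[m]^k$ and $i\in[k]$. Put $\mathrm{in}(R)=i$. Let $\mathrm{out}(R)$ be the least $j$ with $v_j=u_i$, or $\bot$ if there is none. A sequence $R_0R_1\dots$ has a *fault* at $t$ if $\mathrm{out}(R_t)\ne\mathrm{in}(R_{t+1})$.

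We write a record with $\lambda=2kb+k-1$ bits: first $kb$ bits for $u$, then $k-1$ bits of which exactly $i$ are ones, and then $kb$ bits for $v$. Every string of $\lambda$ bits denotes a record. We consider two encodings of the sequences with infinitely many faults.

- In $F_{k,b}$, each letter carries one bit. One proposition suffices, and any others are ignored.
- In $F'_{k,b}$, there are $kb+k-1$ propositions and a record takes two letters. The first carries $u$, with its surplus bits ignored, and the second carries $(i,v)$.

**Lemma V.1.** *Every GFG parity automaton for $F_{k,b}$ or $F'_{k,b}$ has at least $(m/k)^k$ states.*

*Proof.* Order the colors by $\dots\prec5\prec3\prec1\prec2\prec4\prec\cdots$. Consider two bounded color sequences with $c_t\preceq c'_t$ for all $t$. If the first has an even dominating color $c$, the second also has an even dominating color. Indeed, it contains even colors of value at least $c$ infinitely often, and its odd colors are eventually below $c$.

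Suppose that a GFG automaton has fewer than $(m/k)^k$ states, and fix a winning strategy for Eve. We build a word record by record.

Given the prefix built so far, each $u\in[m]^k$ determines the run segment that Eve would play while reading $u$. More than $k^k$ vectors lead to the same state. These vectors take at least $k+1$ different values in some coordinate $i$. Choose $u^0,\dots,u^k$ among them with distinct $i$-th entries. Number them so that the largest color on the segment of $u^k$ is $\preceq$-least among the $k+1$ segments. Append the record
$$(u^k,i,v),\qquad\text{where } v_j=u^j_i\text{ for }j\in[k].$$

Every record $R_t$ of the resulting word has $\mathrm{out}(R_t)=\bot$. The word is thus in the language, and Eve's run is accepting.

Now replace, in every $R_t$, the vector $u^k$ by the vector $u^j$ chosen for that record, where $j=\mathrm{in}(R_{t+1})$. This leaves all values of $\mathrm{in}$ unchanged and makes $\mathrm{out}(R_t)=j$. The new word has no faults.

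Replace the corresponding run segments as well. Their endpoints agree, so we obtain a run on the new word. The largest color of each segment has stayed the same or increased with respect to $\preceq$. The new run is therefore accepting, a contradiction. ∎

### B. Small automata for narrow IMDPs

A *tracker* is a Büchi automaton that, between records, is in one of the *boundary states* $g,s_\bot,s_0,\dots,s_{k-1}$. It starts in $g$, and $s_\bot$ is its only state of color $2$. On every encoded record $R$, it behaves as follows.

- **(T1)** From $s_j$ with $j\in[k]$, it moves to $s_{\mathrm{out}(R)}$ if $j=\mathrm{in}(R)$, and to $s_\bot$ otherwise.
- **(T2)** From $g$ and from $s_\bot$, some run ends outside $g$. If $\mathrm{out}(R)\neq\bot$, every run ends in $g$ or in $s_{\mathrm{out}(R)}$.

**Lemma V.2.** *A tracker accepts exactly the sequences with infinitely many faults. It is $\varepsilon$-good if there is an $\eta>0$ with the following property: in every IMDP of diameter at most $\varepsilon$, under any pure policy with the uniform resolver and any nature, and after any history that ends in $g$ between two records, the next boundary state differs from $g$ with probability at least $\eta$.*

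*Proof.* If a run is in $s_j$ with $j\in[k]$ after $R_t$, then $\mathrm{out}(R_t)\in\{j,\bot\}$. Suppose it is in $s_\bot$ after $R_t$. Then either $\mathrm{out}(R_t)=\bot$, which is a fault at $t$, or it entered $R_t$ in some $s_j$ with $j\in[k]\setminus\{\mathrm{in}(R_t)\}$, which implies a fault at $t-1$. Accepted words thus have infinitely many faults.

Consider a run that visits $s_\bot$ finitely often. By (T1), its boundary states are eventually all $g$, or eventually all in $\{s_0,\dots,s_{k-1}\}$. In the latter case, (T1) also shows that there are only finitely many faults. On a word with infinitely many faults, a run is therefore accepting unless its boundary states are eventually all $g$.

By (T2), some run avoids this, which proves the first claim. Under the stated hypothesis, it happens with probability zero, and Lemma III.2 gives the second claim. ∎

**Theorem V.3.** *Let $0<\varepsilon<1$, $k=\lceil1/\varepsilon\rceil$, and $b\ge1$. The language $F_{k,b}$ has an $\varepsilon$-good Büchi automaton with $O(k^2b\,2^b)$ states, whereas every GFG parity automaton for it has at least $(2^b/k)^k$ states.*

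*Proof.* The second claim is Lemma V.1. For the first, we build a tracker that reads each record $R=(u,i,v)$ with a *pointer* $j\in[k]$. From $s_j$, the pointer is $j$. From $g$ or $s_\bot$, it is guessed on the first letter. This is the only nondeterminism.

The automaton stores $u_j$, tests whether $j=i$, and searches $v$ for the first occurrence of the stored value. If $j=i$, it moves to $s_{\mathrm{out}(R)}$. Otherwise it moves to $g$ if the pointer was guessed, and to $s_\bot$ if it was not. Both (T1) and (T2) hold.

Within a record, it suffices to store the position, a $b$-bit register, a constant number of flags, and a counter with $k+1$ values. The counter first holds $j$, is then decremented modulo $k$ for each one in the index field, and finally records the first match in $v$. This takes $O(\lambda k2^b)=O(k^2b\,2^b)$ states.

It remains to check the hypothesis of Lemma V.2. Fix an IMDP of diameter at most $\varepsilon$, a pure policy, a nature, and a history that ends in $g$. The current state and the next $\lambda-1$ states of the IMDP spell the next record. Let $P_j$ be the law of these $\lambda-1$ states when the guess is $j$.

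Along a given path of the IMDP, each guess determines the run within the record. At each step, the $k$ guesses thus lead nature to choose distributions $p_0,\dots,p_{k-1}$ from one and the same set $\Delta(x,a)$. They satisfy
$$\sum_{x'}\min_jp_j(x')\ \ge\ 1-\sum_{j=1}^{k-1}\mathrm{tv}(p_0,p_j)\ \ge\ 1-(k-1)\varepsilon=:\rho,$$
and $\rho>0$ by the choice of $k$. A minimum of products is at least the product of the minima. Induction on the number of steps therefore gives
$$\sum_\xi\min_jP_j(\xi)\ge\rho^{\lambda-1}.$$
Each continuation $\xi$ spells a record $R_\xi$. The uniform guess is correct with probability
$$\frac1k\sum_\xi P_{\mathrm{in}(R_\xi)}(\xi)\ \ge\ \frac{\rho^{\lambda-1}}{k},$$
and a correct guess does not lead to $g$. ∎

Let $G_d(n,\varepsilon)$ be the least $N$ such that every $\varepsilon$-good parity automaton with at most $n$ states over $d$ propositions has an equivalent GFG parity automaton with at most $N$ states.

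**Corollary V.4.** *Fix $d\ge1$. For all sufficiently large $n$ and all $\varepsilon$ with $n^{-1/4}\le\varepsilon<1$,*
$$G_d(n,\varepsilon)=n^{\Theta(1/\varepsilon)},$$
*with constants that depend only on $d$. For fixed $\varepsilon\in(0,1)$, Büchi automata witness $G_d(n,\varepsilon)\ge n^{\lceil1/\varepsilon\rceil-o(1)}$.*

*Proof.* The upper bound is Theorem IV.4. Let $Kk^2b\,2^b$ bound the size in Theorem V.3, where $K\ge1$ is an absolute constant. Since $k\le2n^{1/4}$, for large $n$ there is a largest $b\ge1$ with $Kk^2b\,2^b\le n$. It satisfies $b\le\log n$ and, by maximality,
$$\frac{2^b}{k}>\frac{n}{2Kk^3(\log n+1)}.$$
The right-hand side is at least $n^{1/5}$ for large $n$, and it is $n^{1-o(1)}$ for fixed $k$. Raising it to the power $k$ gives both lower bounds. ∎

### C. Many atomic propositions

The buffer of the list automaton makes its size depend on the alphabet. Some dependence is unavoidable, even for $\varepsilon$ close to $1$.

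**Theorem V.5.** *For every fixed $\varepsilon\in(0,1)$ and infinitely many $n$, there is an $\varepsilon$-good Büchi automaton with $n$ states over $O(\log^2n)$ propositions such that every equivalent GFG parity automaton has $n^{\Omega(\log n/\log\log n)}$ states.*

## VI. Conclusion

Bounding the probability mass that nature controls yields a continuum of classes between GFM and GFG automata. Over a fixed set of propositions, we determined their succinctness relative to GFG automata up to a constant factor in the exponent. For Büchi automata over one proposition and fixed $\varepsilon\in(0,1)$, the exponent lies between $k$ and $2.4k+1.4$, where $k=\lceil1/\varepsilon\rceil$.

The number $k$ plays a role on both sides. At diameter $\varepsilon$, any $k$ feasible distributions share a successor, so an automaton can afford a $k$-way guess. At the same diameter, nature can veto one of $k+1$ successors, which is enough to narrow the automaton's past down to $k$ candidates.

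We leave open the exact dependence on the number of propositions, including whether an exponential gap is possible for fixed $\varepsilon>0$ over growing alphabets. We also leave open the problem of deciding whether a given automaton is $\varepsilon$-good.

## Appendix

### A. Proof of Proposition III.1

We generalize the familiar automaton that has to guess the next letter once (see, e.g., [7]). Write $r=a/k$ with integers $1\le a\le k$, and partition a sufficiently large alphabet into $a+k$ nonempty *kinds*.

The automaton has an accepting sink and one state of color $1$ for each set $W$ of $a$ kinds. One of these sets is initial. From $W$, a letter whose kind is in $W$ leads to the sink. Any other letter leads to an arbitrary set $W'$. The automaton accepts every word.

Let $\varepsilon<r$, and use the uniform resolver with a pure policy on an IMDP of diameter at most $\varepsilon$. At a step where a new set is guessed, let $p_W$ be the law of the kind of the next letter when the guess is $W$. These laws are within distance $\varepsilon$ of one another. Fix $W$, and let $W'$ consist of the $a$ kinds outside $W$ that are most likely under $p_W$. Then $p_W(W')\ge r(1-p_W(W))$, so
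$$p_W(W)+p_{W'}(W')\ \ge\ p_W(W)+r\bigl(1-p_W(W)\bigr)-\varepsilon\ \ge\ r-\varepsilon .$$
Each guess thus succeeds with probability at least $(r-\varepsilon)/\binom{a+k}{a}$. The sink is reached almost surely, and Lemma III.2 applies.

Let $\varepsilon\ge r$. Take an IMDP with one action, one state of each kind, and all intervals $[0,1/k]$. Start in a state whose kind is outside the initial set. By Example 1, the diameter is at most $r$, and nature can answer each guess $W$ with the uniform distribution on the other $k$ kinds. The sink is never reached, so $\mathrm{Syn}=0$ while $\mathrm{Sem}=1$. ∎

### B. Proof of Theorem V.5

We construct a tracker for $F'_{k,b}$. Let $\mathbb F$ be the smallest prime field with $|\mathbb F|\ge bk^2/(1-\varepsilon)$. For $r\in\mathbb F$ and a number $w\in[2^b]$ with bits $w_0,\dots,w_{b-1}$, put
$$h_r(w)=\sum_{t<b}w_tr^t\in\mathbb F .$$
Two different numbers have the same image for fewer than $b$ values of $r$. Call $r$ *bad* for $v\in[2^b]^k$ if $h_r$ identifies two different values among the entries of $v$. For every $v$, the fraction of bad $r$ is at most
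$$\binom k2\frac b{|\mathbb F|}\le\frac{1-\varepsilon}2 .$$

From $s_j$ with $j\in[k]$, the tracker stores $(j,u_j)$ on the first letter and implements (T1) on the second. From $g$ or $s_\bot$, it guesses $r$ on the first letter and stores $r,h_r(u_0),\dots,h_r(u_{k-1})$. On the second letter $(i,v)$, it moves to $g$ if $r$ is bad for $v$. Otherwise it moves to $s_j$ for the least $j$ with $h_r(v_j)=h_r(u_i)$, or to $s_\bot$ if there is none.

Some $r$ is not bad. Moreover, if $r$ is not bad and $u_i$ occurs in $v$, then $h_r(v_j)=h_r(u_i)$ holds exactly when $v_j=u_i$. Hence (T2) holds.

Consider an IMDP of diameter at most $\varepsilon$, a pure policy, a nature, and a history that ends in $g$. Let $p_r$ be the law of the second letter when the guess is $r$. Since $\mathrm{tv}(p_r,p_0)\le\varepsilon$, the uniform resolver returns to $g$ with probability
$$\frac1{|\mathbb F|}\sum_r p_r[r\text{ is bad for }v]\ \le\ \varepsilon+\frac1{|\mathbb F|}\sum_r p_0[r\text{ is bad for }v]\ \le\ \frac{1+\varepsilon}2<1 .$$
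By Lemma V.2, the tracker is $\varepsilon$-good. It has
$$n=|\mathbb F|^{k+1}+k2^b+k+2$$
states.

Take $k=\lfloor b/(4\log b)\rfloor$ and let $b$ grow. By Bertrand's postulate, $|\mathbb F|\le b^3$ for large $b$, and then $|\mathbb F|^{k+1}\le2^{3b/4+3\log b}\le2^b$. Thus $\log n=(1+o(1))b$, and there are $kb+k-1=O(\log^2n)$ propositions. By Lemma V.1, every equivalent GFG parity automaton has at least
$$(2^b/k)^k=n^{(1/4-o(1))\log n/\log\log n}$$
states. ∎
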